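# The Price of Unequal Activation Rates for Heuristic Rational Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $N\ge2$ agents minimizes an unconstrained, smooth, strongly convex sum of node and link costs with condition number $\kappa$. Each active agent plays its best response plus a zero mean error. We study the long run average optimality gap when activation probabilities are unequal and at least $p$. In units of the cost of one error, the gap is $O(U)$, where $U=\min\{\kappa/p,(1+\kappa)^{N-1}\}$. For $\kappa$ above an absolute constant and $pN$ below one, we construct networks with four variables per agent that sustain a gap of order at least $U^{1-O(1/\ln\kappa)}$. In this range, the worst case is therefore determined up to a constant factor for each fixed $N$. Errors given by fair coin tosses can keep a network exponentially far from optimality most of the time, even with two variables per agent. For bounded errors, we also show that the height of recurring excursions is at most $N\kappa^{N-1}$ in the same units. For large $\kappa$ this is attained up to a factor $e^{O(N)}$, even with equal activation probabilities.**

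***Index Terms*—Coordinate descent, distributed optimization, heuristic rational agents, lower bounds.**

## I. Introduction

Models of social, biological, and sensor networks often let each agent minimize its own cost given the state of its neighbors. Eksin and Ribeiro [1] call an agent heuristic rational if it does so only on average. They show that a network of such agents drifts toward a near optimality region whose size is linear in the number of agents and in the condition number of the cost. They also bound the probability of large excursions from this region.

Their analysis takes all agents to be equally active. They regard this as a simplification, and explain in [1, Remark 3] that the argument extends to any positive activation probabilities. The resulting bound is inversely proportional to the smallest probability $p$, because it is the cost of one error divided by the contraction rate of randomized coordinate descent [2], [3]. Later bounds for inexact coordinate descent have the same structure [4].

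There is reason to suspect that the factor $1/p$ is an artifact. An agent that seldom acts corrects few errors, but it also makes few. For quadratic costs, the known correspondence between Gauss–Seidel iterations and Gibbs samplers (see, e.g., [5]) gives a bound that is linear in the network size and independent of $p$.

This paper determines how much of that intuition survives for general convex costs. We show that: (i) The average gap has a bound independent of the activation probabilities, although one exponential in the network size. (ii) For vector variables, large condition number, and sufficiently unequal rates, the smaller of this bound and the bound of [1] is nearly attained. Thus the factor $1/p$ cannot be replaced by a smaller power of $1/p$, even if factors polynomial in the network size and condition number are allowed.

The lower bound uses the fact that an asymmetric cost turns zero mean fluctuations into drift. This effect is familiar from Brownian ratchets [6] and from the iterate bias of stochastic gradient methods [7]. Our construction puts many ratchets in series, each driving a slower one, without increasing the condition number.

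The closest work on excursions concerns products of projections. For quadratic costs and finitely many error values, each update is a projection onto one of finitely many affine subspaces. Such orbits are bounded [8], [9]; see [10] for related quantitative estimates and [11], [12] for recent extensions. These works share with ours the use of induction on a set of subspaces or on their dimension. They do not cover nonquadratic costs, for which updates need not be projections.

We begin with the model (Section II) and the upper bound on the average gap (Theorem 1 in Section III). We then construct the networks that nearly attain it (Theorem 2 in Section IV). For bounded errors, we give upper and lower bounds on the worst recurring excursion (Theorem 3 in Section V). We also show that exponential growth is impossible for scalar agents with bounded errors and strongly convex node costs (Proposition 1). Concluding remarks follow (Section VI).

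## II. Heuristic Rational Optimization With Unequal Rates

Let $(V,E)$ be an undirected graph with $N\ge2$ agents. Agent $i$ controls an unconstrained variable $\mathbf x_i\in\mathbb R^n$. The global cost is

$$f(\mathbf x)=\sum_{i\in V}f_{0i}(\mathbf x_i)+\sum_{\{i,j\}\in E}f_{ij}(\mathbf x_i,\mathbf x_j),\tag{1}$$

where all node costs $f_{0i}$ and link costs $f_{ij}$ are convex and differentiable. The initial state $\mathbf x(0)$ is deterministic. At step $k\ge1$ a single agent $i=i_k$ is active and sets

$$\mathbf x_i(k)=\operatorname*{argmin}_{\mathbf y}f\big(\mathbf y,\mathbf x_{-i}(k-1)\big)+\mathbf e_k.\tag{2}$$

The minimizer depends only on the neighbors of $i$.

*Definition 1 ([1]):* The update (2) is heuristic rational if the error $\mathbf e_k$ has zero mean given $i_k$ and the past.

Let $f^*=f(\mathbf x^*)$ be the minimum cost. The optimality gap and its long run average are

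$$F_k:=f(\mathbf x(k))-f^*,\qquad \bar F:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[F_k].$$

We use the assumptions of [1], with equal activation relaxed as in [1, Remark 3].

**(A1) Strong convexity.** The cost $f$ is $m$-strongly convex.

**(A2) Lipschitz gradients.** The gradient $\nabla f$ is $M$-Lipschitz.

**(A3′) Random activation.** The index $i_k$ is independent of the past and equals $i$ with probability $p_i\ge p>0$.

**(A4) Bounded variance.** Given $i_k$ and the past, $\|\mathbf e_k\|^2$ has mean at most $\sigma^2$.

Throughout, $\kappa:=M/m$. (In [1] this letter denotes a bound on increments.) Our bounds are stated in terms of

$$U=U(N,\kappa,p):=\min\{\kappa/p,\ (1+\kappa)^{N-1}\}.\tag{3}$$

## III. Near Optimality

For $S\subseteq V$, let $f_S(\mathbf x)$ be the minimum of $f$ over the variables of the agents in $S$, with the others fixed as in $\mathbf x$. Define the partial gap $G_S:=f-f_S$ and write $G_i:=G_{\{i\}}$. Then $0\le G_S\le G_V=f-f^*$, and updates by agents in $S$ leave $f_S$ unchanged.

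**Lemma 1:** Assume (A1) and (A2). If $S$ is the disjoint union of $S_1,\dots,S_r$, then

$$G_S\le\kappa\,(G_{S_1}+\dots+G_{S_r}).\tag{4}$$

If agent $i$ moves the state from $\mathbf x$ to $\mathbf x^+$ with error $\mathbf e$, then

$$f(\mathbf x^+)-f(\mathbf x)+G_i(\mathbf x)=G_i(\mathbf x^+)\le \tfrac M2\|\mathbf e\|^2.\tag{5}$$

*Proof:* Minimizing the quadratic bounds given by (A1) and (A2) over the variables in $S$ yields

$$\frac{\|\nabla_Sf\|^2}{2M}\le G_S\le\frac{\|\nabla_Sf\|^2}{2m}.$$

Squared gradient norms add over disjoint sets, which gives (4). The equality in (5) holds because $f_{\{i\}}$ is unchanged. The inequality is (A2) applied at the best response, where $\nabla_if=0$. ■

The argument of [1] follows the drift of $f$, to which slow agents contribute little. We also follow the drift of $f_S$, where $S$ is a set of fastest agents. Only the slower agents contribute to that drift.

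**Theorem 1:** Under (A1), (A2), (A3′), and (A4),

$$\bar F\le\frac{M\sigma^2}{2}\min\Big\{\frac\kappa p,\ 3(1+\kappa)^{N-1}\Big\}\le\frac32\,U M\sigma^2.\tag{6}$$

*Proof:* Put $\varepsilon=M\sigma^2/2$. Lemma 1 gives

$$\mathbb E[F_{k+1}]\le(1-p/\kappa)\,\mathbb E[F_k]+\varepsilon.\tag{7}$$

This is the argument of [1]. It proves the first bound and shows that $\mathbb E[F_k]$ is bounded.

For the second bound, order the agents so that $p_1\ge\dots\ge p_N$, and write $[l]=\{1,\dots,l\}$. Choose a sequence of horizons along which the time averages of $\mathbb E[F_k]$ tend to $\bar F$. Pass to a subsequence along which those of $\mathbb E[G_j(\mathbf x(k))]$ and $\mathbb E[G_{[l]}(\mathbf x(k))]$ also converge, with limits $d_j$ and $g_l$. Then $g_0=0$, $g_1=d_1$, and $g_N=\bar F$.

Fix $0\le l<N$. An update by $j\le l$ does not change $f_{[l]}$. For an update by $j>l$, (5) gives

$$f_{[l]}(\mathbf x^+)\le f(\mathbf x^+)\le f_{[l]}(\mathbf x)+G_{[l]}(\mathbf x)-G_j(\mathbf x)+\tfrac M2\|\mathbf e\|^2.$$

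Take expectations and average over time. The increments of $f_{[l]}$ telescope and $f_{[l]}\ge f^*$, so

$$\sum_{j>l}p_j\,(d_j-g_l-\varepsilon)\le0.\tag{8}$$

Set $p_{N+1}=0$. By summation by parts, the left side of (8) is

$$\sum_{t>l}(p_t-p_{t+1})\sum_{j=l+1}^t(d_j-g_l-\varepsilon).$$

The weights are nonnegative and not all zero, so some inner sum is nonpositive. Write $\Sigma_l=d_1+\dots+d_l$. We have shown that for each $l<N$ there is an $r\in\{1,\dots,N-l\}$ with

$$\Sigma_{l+r}\le\Sigma_l+r(g_l+\varepsilon).\tag{9}$$

Let $H_l=\varepsilon+\kappa\Sigma_l$. By (4), $g_l+\varepsilon\le H_l$. Hence (9) implies

$$H_{l+r}\le(1+\kappa r)H_l\le(1+\kappa)^rH_l.\tag{10}$$

To start this recursion, apply (9) with $l=0$ to get $\Sigma_r\le r\varepsilon$. If $r=1$, then $g_1=d_1\le\varepsilon$, and a second application gives $\Sigma_{1+r'}\le(1+2r')\varepsilon$ for some $r'\ge1$. In either case some $l\ge2$ satisfies $\Sigma_l\le3(l-1)\varepsilon$, and so $H_l\le3\varepsilon(1+\kappa)^{l-1}$. Applying (10) until the index reaches $N$ yields $\bar F\le H_N\le3\varepsilon(1+\kappa)^{N-1}$. ■

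According to Theorem 1, slowing some agents down cannot make the average gap arbitrarily large. For quadratic costs much more is true.

*Remark 1:* Let $f$ be quadratic with Hessian $\mathbf A$, let updates be heuristic rational, and put $\mathbf y=\mathbf A^{1/2}(\mathbf x-\mathbf x^*)$. An update by $i$ maps $\mathbf y$ to $(\mathbf I-\boldsymbol\Pi_i)\mathbf y$, where $\boldsymbol\Pi_i$ is an orthogonal projector, and adds a zero mean term with covariance at most $M\sigma^2\boldsymbol\Pi_i$. Thus $\mathbf Z_k=\mathbb E[\mathbf y(k)\mathbf y(k)^T]-M\sigma^2\mathbf I$ satisfies

$$\mathbf Z_{k+1}\preceq\sum_ip_i(\mathbf I-\boldsymbol\Pi_i)\mathbf Z_k(\mathbf I-\boldsymbol\Pi_i).$$

So $\mathbf Z_k$ is dominated by the second moment of the error free process, which tends to zero by (7). This standard comparison gives $\bar F\le nNM\sigma^2/2$.

## IV. Networks That Stay Far From Optimality

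For nonquadratic costs, both terms of (3) are nearly attained.

**Theorem 2:** There are absolute constants $C$ and $\kappa_0$ with the following property. Let $N\ge2$, $\kappa\ge\kappa_0$, and $0<p\le1/(\kappa_0N)$. Then there is a network (1) of $N$ heuristic rational agents with $n=4$, satisfying (A1), (A2), (A3′), and (A4), for which the process started at $\mathbf x^*$ obeys

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathrm P\Big(F_k\ge U^{\,1-C/\ln\kappa}M\sigma^2\Big)\ge\frac34.\tag{11}$$

Every node cost is $m$-strongly convex. Each agent either makes no errors or errs by $\pm\sigma$ in one fixed coordinate, according to independent fair coins. For $N\ge4$ the same holds with $n=2$ and $U=U(\lfloor N/2\rfloor,\kappa,p)$.

The network is a chain of levels, each slower than the preceding one. A level climbs when the output of the preceding level oscillates, and returns to rest otherwise. The coins supply the oscillations. The bottom level is switched on when all coins show $+1$, so the coin of level $\ell$ can switch all faster levels on and off at the pace that drives level $\ell$.

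### A. Construction

Let $D=10^9$ and $\mu_0=1/(4D)$. Fix $L\ge1$ and $\mu_1,\dots,\mu_L\in(0,\mu_0]$. Define convex functions $\psi_\ell,\phi,\chi$ that vanish at zero and have derivatives

$$\psi_\ell'(t)=\mu_\ell t+\max\{-1,\min\{t,1\}\},\qquad \phi'(t)=h(t):=\min\{t,4\},\qquad \chi'(t)=\max\{0,h(t)\}.$$

There are scalar variables $u_0,z$ and $u_\ell,v_\ell,r_\ell,w_\ell$ for $1\le\ell\le L$. Set

$$s_\ell:=D\mu_{\ell-1}u_{\ell-1},\qquad a_0=1,\qquad a_\ell=\frac{a_{\ell-1}}{20D\mu_{\ell-1}},\qquad z_0=\frac{8(L-1)}{\mu_0},\qquad \sigma=\frac{32L}{\mu_0}.$$

The cost is

$$\begin{aligned}f={}&\psi_0(u_0)+\chi(z-z_0-u_0)+\frac38z^2+\sum_{\ell=1}^L\Big[\frac{4L-1}{8L}w_\ell^2+\frac{(z-w_\ell)^2}{8L}\Big]\\&+\sum_{\ell=1}^La_\ell\Big[\psi_\ell(u_\ell)+\psi_\ell(v_\ell)+\psi_\ell(r_\ell)+\phi(v_\ell-u_\ell)+\phi(v_\ell-r_\ell-s_\ell)\Big].\end{aligned}\tag{12}$$

The coordinates of $\mathbf x$ are $z$, the $w_\ell$, and the rescaled variables $\sqrt{a_\ell}\,u_\ell$, $\sqrt{a_\ell}\,v_\ell$, $\sqrt{a_\ell}\,r_\ell$.

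Level $\ell\in\{0,\dots,L\}$ has a *front part* $(u_\ell,v_{\ell+1})$ and a *back part* $(r_\ell,w_\ell)$. The back part of level $0$ is $z$ instead, and $v_{L+1}$ is absent. For $n=4$ each level is one agent, giving $L+1$ agents. For $n=2$ each part is one agent, giving $2L+2$ agents. Unused coordinates get the cost $t^2/2$ and stay at zero. The analysis covers both versions at once.

Every term of (12) is convex and involves at most two parts, so $f$ has the form (1). All terms are nonnegative and vanish at the origin, so $\mathbf x^*=\mathbf 0$ and $f^*=0$. The node costs are strongly convex in $\mathbf x$ with modulus $m=\min_\ell\mu_\ell$.

We may take $M=7$. Indeed, in the coordinates $\mathbf x$, each $\phi$ or $\chi$ term is a function with $1$-Lipschitz derivative applied to an affine form. The coefficients of these forms are $\pm1$ or $-(D\mu_{\ell-1}/20)^{1/2}$, all at most one in magnitude. By the Cauchy–Schwarz inequality, a term in $j$ coordinates has curvature at most $j$ times the identity on those coordinates. The $\psi$ terms and the quadratic part add at most $2$ per coordinate. The total is at most $2+2+3$ for every coordinate.

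The only errors occur in the variables $w_\ell$. Each equals $\sigma$ times a fresh fair sign. Let $\xi_\ell$ denote the most recent sign of level $\ell$, with $\xi_\ell=0$ before the first toss.

Immediately after a variable is updated, the first order conditions give the corresponding equation below, where $\ell\ge1$:

$$\psi_\ell'(v_\ell)=-h(v_\ell-u_\ell)-h(v_\ell-r_\ell-s_\ell),\tag{13}$$

$$\psi_\ell'(u_\ell)=h(v_\ell-u_\ell)+\zeta_\ell,\qquad \psi_\ell'(r_\ell)=h(v_\ell-r_\ell-s_\ell),\tag{14}$$

$$\psi_0'(u_0)=\chi'(z-z_0-u_0)+\zeta_0,\tag{15}$$

$$z=\frac1{4L}\sum_jw_j-\chi'(z-z_0-u_0),\qquad w_\ell=\frac z{4L}+\sigma\xi_\ell.\tag{16}$$

Here $\zeta_\ell=h(v_{\ell+1}-r_{\ell+1}-s_{\ell+1})/20$ for $0\le\ell<L$, and $\zeta_L=0$. This term is the reaction of level $\ell+1$ on the level that drives it.

### B. Effect of a Single Update

**Lemma 2:** Along every sequence of activations and coins starting at the origin, the following hold.

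(a) At all times $u_\ell,r_\ell\in[-8/\mu_\ell,4/\mu_\ell]$ and $v_\ell\in[-7/\mu_\ell,5/\mu_\ell]$. After each update of $u_\ell$ we have $|\zeta_\ell|\le1/2$.

(b) Suppose that all $\xi_j$ were $1$ at the latest update of $z$. Then an update of $u_0$ gives $u_0\ge2/\mu_0$. If instead some $\xi_j$ was $-1$, it gives $|u_0|\le1$. A simultaneous update of $z$ counts as the latest one.

(c) For $\ell\ge1$, updates of $v_\ell$, $u_\ell$, and $r_\ell$ respectively give

$$v_\ell\ge\max\{u_\ell,r_\ell+s_\ell\}-10,\qquad u_\ell\ge\min\{v_\ell-4,2/\mu_\ell\},\qquad r_\ell\ge\min\{v_\ell-s_\ell-4,2/\mu_\ell\}.$$

(d) Let $\ell\ge1$ and let $W=\max\{|u_\ell|,|v_\ell|,|r_\ell|\}$ before an update of one of these variables. If $|u_{\ell-1}|\le1$ after the update, then the new value has magnitude at most $\max\{1,W-1/4\}$.

*Proof:* (a) We use induction on the updates. Consider the front part of level $\ell$. Since $h\le4$ and $\chi'\le4$, (14) or (15) gives $\psi_\ell'(u_\ell)\le5$. Hence $u_\ell\le4/\mu_\ell$.

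If $\ell<L$, it follows that $s_{\ell+1}\le4D\le1/\mu_{\ell+1}$. Comparing signs in (13) gives

$$v_{\ell+1}\le\max\{0,u_{\ell+1},r_{\ell+1}+s_{\ell+1}\}\le5/\mu_{\ell+1}.$$

Also $\psi_{\ell+1}'(v_{\ell+1})\ge-8$, so $v_{\ell+1}\ge-7/\mu_{\ell+1}$. The left side of (13) is now at most $6$, so both values of $h$ there lie in $[-10,4]$. In particular $|\zeta_\ell|\le1/2$.

For $\ell\ge1$, comparing signs in (14) gives $u_\ell\ge\min\{0,v_\ell-1/2\}\ge-8/\mu_\ell$. For $\ell=0$, (15) gives $u_0\ge-1$. Finally, an update of $r_\ell$ gives $\psi_\ell'(r_\ell)\le4$ and $r_\ell\ge\min\{0,v_\ell-s_\ell\}\ge-8/\mu_\ell$. This completes the induction.

(b) We claim that always $|z|\le\sigma/2$ and $|w_j-\sigma\xi_j|\le4/\mu_0$. By (16), an update of $w_j$ preserves these bounds. An update of $z$ gives

$$\Big|z-\frac8{\mu_0}\sum_j\xi_j\Big|\le\frac1{\mu_0}+4\le\frac2{\mu_0},$$

which preserves them too.

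If all signs are $1$, this yields $z-z_0\ge6/\mu_0$. A value $u_0\le2/\mu_0$ would make the left side of (15) at most $3$ and the right side at least $7/2$, which is impossible. If some sign is $-1$, then $z-z_0\le-6/\mu_0$. Since $u_0\ge-1$, the term $\chi'$ vanishes, and (15) gives $|u_0|\le1$.

(c) The first inequality holds because both values of $h$ in (13) are at least $-10$. If $u_\ell\le2/\mu_\ell$, then (14) gives $h(v_\ell-u_\ell)\le7/2$, so $v_\ell-u_\ell\le7/2$. The argument for $r_\ell$ is the same.

(d) Here $|s_\ell|\le1/4$. If the new $v_\ell$ exceeds $1$, one of the values of $h$ in (13) is below $-1/2$. Hence $v_\ell\le\max\{u_\ell,r_\ell+s_\ell\}-1/2\le W-1/4$. If the new $u_\ell$ or $r_\ell$ exceeds $1$, the corresponding value of $h$ in (14) exceeds $1/2$, and the same bound follows. Values below $-1$ are treated by reversing the inequalities. ■

### C. Propagation Along the Chain

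We now work in continuous time. Each agent of level $\ell$ has an independent Poisson clock of rate $\lambda_\ell$, where

$$\lambda_0=1,\qquad T_\ell:=\frac{800}{\mu_\ell\lambda_\ell},\qquad \lambda_{\ell+1}=\frac1{T_\ell}.\tag{17}$$

The successive active agents are then independent, with probabilities proportional to the rates. Let $\mathcal F_t$ be the history up to time $t$. The next lemma says that level $\ell$ responds to the slower coins within time $T_\ell$.

**Lemma 3:** Let $0\le\ell\le L$. Fix the activation times and coins of all levels above $\ell$, and let $I=[t,t+T_\ell)$.

(a) If $\xi_j=-1$ throughout $I$ for some $j>\ell$, then $\mathrm P(|u_\ell(t+T_\ell)|\le1\mid\mathcal F_t)\ge3/4$.

(b) If $\xi_j=1$ throughout $I$ for all $j>\ell$, then $\mathrm P(u_\ell(t+T_\ell)\ge1/\mu_\ell\mid\mathcal F_t)\ge3/4$.

*Proof:* (a) Starting at $t$, wait for an update of $z$ and then for one of $u_0$. The mean wait is $2$. By Lemma 2(b), $|u_0|\le1$ for the rest of $I$.

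Now treat the levels $i=1,\dots,\ell$ in turn. A round consists of waiting successively for updates of $v_i$, $u_i$, and $r_i$. Its mean duration is at most $3/\lambda_i$. Once $|u_{i-1}|\le1$ holds for the rest of $I$, Lemma 2(d) shows that $\max\{1,W\}$ cannot increase. It also shows that each round takes $W$ to at most $\max\{1,W-1/4\}$. Initially $W\le8/\mu_i$, so after $\lfloor32/\mu_i\rfloor$ rounds we have $|u_i|\le1$ for the rest of $I$.

The total wait depends only on the clocks after time $t$. Since $T_i\ge2T_{i-1}$, its mean is at most

$$\sum_{i=0}^\ell\frac{96}{\mu_i\lambda_i}=\frac{96}{800}\sum_{i=0}^\ell T_i<\frac{T_\ell}4.$$

Markov's inequality proves (a).

(b) For $\ell=0$, use the same wait and Lemma 2(b). Let $\ell\ge1$ and assume (b) for level $\ell-1$. Drop the subscript $\ell$ from $u,v,r,s,\mu$, and define

$$\alpha=\min\{u,\ v+10,\ 2/\mu\},\qquad \beta=\min\{r,\ v-s+10,\ 2/\mu\}.$$

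The quantities $v$ and $s$ change only when the front part of level $\ell-1$ is updated. By Lemma 2(c), such an update makes $\alpha=\min\{u,2/\mu\}$ and $\beta=\min\{r,2/\mu\}$, so it decreases neither. An update of $u$ affects only $\alpha$, and an update of $r$ affects only $\beta$. Lemma 2(c) gives, respectively,

$$\alpha^+\ge\min\big\{\max\{\alpha,\beta+s\}-14,\ 2/\mu\big\},\qquad \beta^+\ge\min\big\{\max\{\beta,\alpha-s\}-14,\ 2/\mu\big\}.\tag{18}$$

An *epoch* is a union of six consecutive intervals $I_1,\dots,I_6\subset I$, each of length $T_{\ell-1}=1/\lambda_\ell$. Call it *successful* if it contains an update of $r$ with $s\le1/4$ and a later update of $u$ with $s\ge D$. Consider the event that:

- the back part of level $\ell$ is updated in each of $I_1,I_3,I_4$, and the front part in $I_6$;
- all coins tossed by level $\ell$ in $I_1\cup I_2\cup I_3$ are $-1$, and all those tossed in $I_4\cup I_5\cup I_6$ are $1$.

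This event is independent of the history before the epoch. Its probability is at least $e^{-6}/16$ in both versions of the network.

Condition on clocks and coins of level $\ell$ for which the event occurs. Let $t_1$ be the first back update in $I_3$, and $t_2$ the first front update in $I_6$. Then $\xi_\ell=-1$ on $[t_1-T_{\ell-1},t_1)$ and $\xi_\ell=1$ on $[t_2-T_{\ell-1},t_2)$. By (a) and (b) for level $\ell-1$, each of the events $s(t_1)\le1/4$ and $s(t_2)\ge D$ has conditional probability at least $3/4$. So, given any history before it, an epoch is successful with probability at least $e^{-6}/32>10^{-5}$.

Let $\nu$ be the number of updates of $u$ plus the number of updates of $r$ in an epoch. Its mean is $12$. By (18), always $\alpha_{\rm end}\ge\alpha_{\rm start}-14\nu$. In a successful epoch, the distinguished update of $r$ gives $\beta^+\ge\alpha-1/4-14$. The distinguished update of $u$ then gives $\alpha^+\ge\min\{\beta+D,2/\mu\}-14$. Every other update of $u$ or $r$ loses at most $14$, so

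$$\alpha_{\rm end}\ge\min\{\alpha_{\rm start}+D,\ 2/\mu\}-\tfrac14-14\nu.$$

Put $\Delta=2/\mu-\alpha$. Lemma 2(a) gives $0\le\Delta\le10/\mu$, whence $\min\{D,\Delta\}\ge D\mu\Delta/10$. Since $10^{-5}D/10=1000$, we obtain

$$\mathbb E[\Delta_{\rm end}\mid\text{history before the epoch}]\le(1-1000\mu)\Delta_{\rm start}+169.$$

By (17), there is room in $I$ for $\lceil1/\mu\rceil$ consecutive epochs ending at $t+T_\ell$. Iterating over them gives

$$\mathbb E[\Delta(t+T_\ell)\mid\mathcal F_t]\le\frac{10e^{-1000}+0.169}{\mu}<\frac1{4\mu}.$$

By Markov's inequality, $u\ge\alpha\ge1/\mu$ with probability at least $3/4$. ■

*Proof of Theorem 2:* Take $\mu_L=7/\kappa$. For $1\le\ell<L$ take $\mu_\ell=800/\rho_\ell$, with $\rho_\ell\in[\rho_0,\kappa]$ and $\rho_0:=3200D$. We require $\kappa_0\ge\rho_0^2$. These choices are then admissible, and $M/m=\kappa$. Write $R=\rho_1\cdots\rho_{L-1}$.

For $\ell=L$ the hypothesis of Lemma 3(b) is vacuous. So at each time $t\ge T_L$, with probability at least $3/4$, the gap is at least

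$$\gamma:=\frac{a_L}{2\mu_L}=\frac{\kappa R}{70\,(16000D)^{L-1}}\ge c_1^L\,\kappa R\,M\sigma^2.\tag{19}$$

Here $c_1\in(0,1)$ is an absolute constant, because $M\sigma^2=7(128DL)^2$. The smallest rate is $\lambda_L=1/(\rho_0R)$ and the rates sum to at most $4$. Every activation probability is therefore at least $1/(4\rho_0R)$.

Let $N'=N$ if $n=4$, and $N'=\lfloor N/2\rfloor$ if $n=2$. Define

$$Y=\min\{1/(8\rho_0p),\ \kappa^{N'-2}\}\ge1.$$

If $Y<\rho_0$, take $L=1$. Otherwise take $L-1=\lceil\log_\kappa Y\rceil$ and $\rho_\ell=Y^{1/(L-1)}$ for $1\le\ell<L$. This value is at most $\kappa$. It is at least $\rho_0$, since it equals $Y$ when $L=2$ and is at least $\sqrt\kappa$ when $L>2$. In all cases

$$L\le N'-1,\qquad Y/\rho_0\le R\le Y,\qquad L\le2\log_\kappa(\kappa Y).$$

The network thus has at most $N$ agents, each with activation probability at least $2p$. Complete it to $N$ agents by adding error free agents with cost $\|\mathbf x_i\|^2/2$ and zero link costs. Give each a clock that makes its activation probability $p$. Since $Np\le1/2$, (A3′) holds.

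With $C_1=2\ln(\rho_0/c_1)$, (19) gives $\gamma\ge(\kappa Y)^{1-C_1/\ln\kappa}M\sigma^2$. With $C_2=\ln(8\rho_0)$, the inequalities $\kappa Y\ge\kappa$ and $1+\kappa\le e\kappa$ give $U(N',\kappa,p)\le(\kappa Y)^{1+C_2/\ln\kappa}$. Taking $\ln\kappa_0\ge C_1$ and $C=C_1+C_2$, we conclude that $\gamma\ge U^{1-C/\ln\kappa}M\sigma^2$.

It remains to return to discrete time. Let $\Lambda$ be the total rate. The expected number of activations in $[0,t]$ that occur from a state with gap at least $\gamma$ is

$$\Lambda\int_0^t\mathrm P(\text{the gap at time }\tau\text{ is at least }\gamma)\,d\tau\ge\tfrac34\Lambda(t-T_L).$$

The total number of activations differs from $\Lambda t$ by $O(\sqrt t)$ in mean. This proves (11). ■

Since $U^{C/\ln\kappa}\le e^{2C(N-1)}$, Theorems 1 and 2 show that for $n=4$, in the range of Theorem 2,

$$\tfrac34e^{-2C(N-1)}\,U\le\sup\frac{\bar F}{M\sigma^2}\le\tfrac32\,U,$$

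where the supremum is over networks with the given $N,\kappa,p$.

They also give the optimal power of $1/p$. Fix $\eta>0$, take $\kappa\ge\kappa_0$ with $C/\ln\kappa<\eta$, and let $p=\kappa^{-N}$ with $N\to\infty$. Then (11) rules out every general bound of the form $\bar F\le\mathrm{poly}(N,\kappa)\,p^{-(1-\eta)}M\sigma^2$.

*Remark 2:* Theorem 2 concerns the typical and average gap, which the drift inequality in [1, Lemma 1] controls. It gives no lower bound on the best gap ever visited, which is the subject of [1, Theorem 1]. The constants are large and have not been optimized.

## V. Excursions From Near Optimality

The excursion bound of [1] assumes that the increments of $F_k$ are bounded. It is stated there, without proof, that the following condition is sufficient for this.

**(A5′) Bounded errors.** For all $k$, $\|\mathbf e_k\|\le\delta$.

We show that (A5′) bounds the gap itself, and that the bound is necessarily exponential in $N$.

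**Theorem 3:** (a) Assume (A1), (A2), and (A5′), and let $B=N\kappa^{N-1}M\delta^2/2$. For every sequence of activations and errors, $F_k\le F_0+B$ for all $k$. If each agent is active infinitely often, then $\limsup_kF_k\le B$.

(b) There is an absolute constant $c>0$ such that, for all $N\ge2$ and $\kappa\ge\kappa_0$, some network of heuristic rational agents with $n=4$ and $p_i=1/N$ satisfies these assumptions and, started at $\mathbf x^*$, has

$$\limsup_kF_k\ge(c\kappa)^{N-1}M\delta^2\quad\text{a.s.}$$

*Proof:* (a) Put $\varepsilon=M\delta^2/2$ and let $\eta\ge0$. Consider steps $a<b$ with $F_k\le F_b+\eta$ for $a\le k\le b$. List the agents active in steps $a+1,\dots,b$ by their last activation in this range, most recent first. Let $S_j$ consist of the first $j$ of them. We claim that

$$G_{S_j}(\mathbf x(b))\le j\kappa^{j-1}(\varepsilon+\eta).\tag{20}$$

For $j=1$ this follows from (5). For $j\ge2$, let $\mathbf y$ be the state just after the last update of the $j$th agent. The states $\mathbf y$ and $\mathbf x(b)$ agree outside $S_{j-1}$. Hence each of $f_{S_{j-1}}$ and $f_{S_j}$ takes the same value at both states. In particular, $G_{S_{j-1}}(\mathbf y)\le G_{S_{j-1}}(\mathbf x(b))+\eta$. Lemma 1 gives $G_{S_j}(\mathbf y)\le\kappa(G_{S_{j-1}}(\mathbf y)+\varepsilon)$. Therefore

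$$\begin{aligned}G_{S_j}(\mathbf x(b))&=G_{S_{j-1}}(\mathbf x(b))+G_{S_j}(\mathbf y)-G_{S_{j-1}}(\mathbf y)\\&\le G_{S_{j-1}}(\mathbf x(b))+(\kappa-1)G_{S_{j-1}}(\mathbf y)+\kappa\varepsilon\\&\le\kappa\big(G_{S_{j-1}}(\mathbf x(b))+\varepsilon+\eta\big),\end{aligned}$$

and (20) follows by induction.

Take $a=0$ and $\eta=0$, and let $b$ be any step at which the running maximum of the gap is attained. If $S$ is the set of agents active so far, then $f(\mathbf x(b))=f_S(\mathbf x(0))+G_S(\mathbf x(b))\le f(\mathbf x(0))+B$. This proves the first assertion.

For the second, let $F_\infty=\limsup_kF_k$ and $\eta>0$. Choose $a$ so that $F_k\le F_\infty+\eta/2$ for $k\ge a$. Choose $b$ so that $F_b\ge F_\infty-\eta/2$ and every agent is active in steps $a+1,\dots,b$. Then (20) gives $F_b\le N\kappa^{N-1}(\varepsilon+\eta)$. Now let $\eta\to0$.

(b) Use the network of Section IV with $L=N-1$, $\mu_L=7/\kappa$, $\rho_\ell=\kappa$ for $1\le\ell<L$, and $\delta=\sigma$. By (19), $\gamma\ge(c_1\kappa)^{N-1}M\delta^2$.

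Choose $K$ so that, with the rates (17), more than $K$ activations occur in time $T_L$ with probability at most $1/4$. Lemma 3(b) holds given any history. So from every reachable state, some sequence of at most $K$ activations and coins leads to a gap of at least $\gamma$. With equal activation probabilities this sequence has probability at least $(2N)^{-K}$. By the conditional Borel–Cantelli lemma, $F_k\ge\gamma$ infinitely often almost surely. ■

*Remark 3:* Part (a) confirms that bounded errors give bounded increments for a fixed initial state. In the network of part (b), however, the expected one step decrease from a state with gap at least $\gamma$ is at least $\gamma/(\kappa N)-M\delta^2/2$. For fixed large $\kappa$, any increment bound used in [1, Theorem 2] must therefore be exponential in $N$, in units of $M\delta^2$.

Our examples have bounded errors, strongly convex node costs, and at least two variables per agent. Given the first two properties, the third is necessary for exponential growth.

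**Proposition 1:** Let $n=1$, let every $f_{0i}$ be $m$-strongly convex, and assume (A2) and (A5′). If each agent is active infinitely often, then $\limsup_kF_k\le2N\kappa^2M\delta^2$.

*Proof:* Let $g$ be convex and differentiable on $\mathbb R^2$, and let $r,l,t,b\in[-1,1]$. We first show that

$$[\partial_1g(1,r)-\partial_1g(-1,l)]+[\partial_2g(t,1)-\partial_2g(b,-1)]\ge0.\tag{21}$$

If both brackets are nonnegative there is nothing to prove. By symmetry, suppose that the first equals $-2\theta<0$. Convexity forces $r\ne l$, and after reflecting the second coordinate we may assume $r>l$. Subtracting an affine function changes neither bracket. We may thus arrange that $\partial_1g(1,r)=-\theta$, $\partial_1g(-1,l)=\theta$, and $g(1,r)=g(-1,l)=0$.

For $t<1$, convexity gives $g(t,r)\ge\theta(1-t)$. It also gives $g\big(t,r-(r-l)(1-t)/2\big)\le0$, since this point lies between $(1,r)$ and $(-1,l)$. Hence

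$$\partial_2g(t,1)\ge\partial_2g(t,r)\ge\frac{2\theta}{r-l}\ge\theta,$$

and by continuity this holds at $t=1$ too. In the same way $\partial_2g(b,-1)\le-\theta$. This proves (21).

The trajectory is bounded by Theorem 3(a). Let $\prod_i[b_i^-,b_i^+]$ be the smallest box containing $\mathbf x^*$ and all its limit points, and let $\omega_i=b_i^+-b_i^-$. Each face $\{x_i=b_i^\pm\}$ contains a point $\mathbf y^{i\pm}$ with $|\partial_if(\mathbf y^{i\pm})|\le M\delta$. Indeed, one can take either $\mathbf x^*$ or a limit of states that immediately follow updates of $i$. Consequently,

$$m\|\boldsymbol\omega\|^2\le\sum_i\omega_i\big[\partial_if(\mathbf y^{i+})-\partial_if(\mathbf y^{i-})\big]\le2M\delta\sqrt N\,\|\boldsymbol\omega\|.$$

For the first inequality, node $i$ contributes at least $m\omega_i^2$. Each link contributes a nonnegative amount, by (21) applied after parametrizing its two sides of the box affinely by $[-1,1]$. Thus $\|\boldsymbol\omega\|\le2\kappa\delta\sqrt N$, and every limit point has gap at most $M\|\boldsymbol\omega\|^2/2\le2N\kappa^2M\delta^2$. ■

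## VI. Conclusion

We studied heuristic rational agents that act at unequal rates on an unconstrained, smooth, strongly convex cost. The average gap is at most of order $\min\{\kappa/p,(1+\kappa)^{N-1}\}M\sigma^2$. For large $\kappa$ and small $pN$, networks with four variables per agent attain this factor up to the exponent $1-O(1/\ln\kappa)$. The dependence on the slowest agent that follows from the analysis of [1] is therefore nearly optimal until it reaches a level exponential in the network size, where it stops growing.

With bounded errors, the same networks show that the worst recurring excursion is exponential in $N$ even under equal activation. Quadratic costs rule out an exponential average gap, and so do scalar variables with bounded errors and strongly convex node costs. We have not determined the exact base of the exponential growth for fixed $\kappa$, or whether two variables per agent can do as much harm as four.
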